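# Universal approximations of equivariant maps on curved spaces by charge-conserving convnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky proved that charge-conserving convnets, which consist of one fixed linear stage followed by pointwise multiplications, approximate exactly the continuous SE(2)-equivariant transformations of $L^2$ signals on the plane. We extend this theorem, still with one linear stage, to all complete simply connected Riemannian manifolds of any dimension. The metric may be part of the input, in which case the symmetry group consists of all orientation-preserving diffeomorphisms. The network reads the signal and the metric in geodesic coordinates about the output point. To show that this loses no information, we solve a problem posed by Ambrose in 1956: a complete simply connected manifold is determined by its curvature along the unbroken geodesics issuing from one point. For manifolds that are not simply connected, we identify the maps that the model approximates, and show that one additional vector channel restores universality.

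## 1 Introduction

### 1.1 Motivation

The main result of Yarotsky [18, Theorem 4.1] concerns maps $f:L^2(\mathbb R^2,\mathbb R^{d_V})\to L^2(\mathbb R^2,\mathbb R^{d_U})$. Such a map is a limit point of charge-conserving convnets if and only if it is continuous and SE(2)-equivariant. These networks smooth the signal, differentiate it, and apply a rotation-invariant polynomial at each point. Information therefore moves through space only in an initial linear stage, which has no trainable weights.

Many signals live on curved spaces, and the space often changes from one example to the next. A typical target is the solution operator $(g,\Phi)\mapsto(1-\Delta_g)^{-1}\Phi$, where $g$ is a metric on a closed manifold. This map commutes with every diffeomorphism acting jointly on $g$ and $\Phi$. The standard way to transfer a Euclidean network to this setting is to pull the data back to each tangent space by the exponential map. We ask whether the charge-conserving convnet remains universal after this transfer.

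The difficulty is geometric. The exponential map is generally not injective, and the network is not told which tangent vectors represent the same point. If two different simply connected manifolds had the same pulled-back metric at some pair of points, no network of this kind could distinguish those points. Whether this can happen is Ambrose's problem.

### 1.2 Related work

Universality results since [18] include those of Kumagai and Sannai [14] for group convolutional networks and of Dym and Maron [9] for point clouds. Siegel et al. [17] study approximation rates for equivariant models. In these works a fixed group acts on a fixed domain. Chen et al. [6] prove universality of neural operators on fixed manifolds using Laplace eigenbases, without a symmetry constraint.

Convolution in geodesic coordinates is due to Masci et al. [15], and its gauge-equivariant form to Cohen et al. [8]. Weiler et al. [19] prove isometry equivariance of such networks, and Cheng [7] proves equivariance properties of intrinsic spectral operators. Ballerin and Grong [4] describe the equivariant polynomial differential operators on spaces of constant curvature. That local computations cannot detect coverings is an old observation for graphs [2].

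Cartan showed that curvature along radial geodesics determines a metric locally. Ambrose [1] proved a global version using once-broken geodesics and asked whether unbroken ones suffice; see also [5, Chapter 1]. Hebda [10, 11] and Itoh [13] answered this for surfaces by analyzing the cut locus. Hebda [12] treated generic metrics, and Angulo [3] gave another approach for generic 3-manifolds. We know of no earlier solution for arbitrary smooth metrics in dimension three or more. Viewing local isometries as integral manifolds of a distribution, as we do, is classical; see for example [16].

### 1.3 Contribution of this paper

- In Section 2 we solve Ambrose's problem in every dimension (Theorem 2.2). The new step is an inequality $m\le C\epsilon m$ for the largest curvature defect $m$ within distance $\epsilon$ of the region already reconstructed. It requires no information about the cut locus or the singularities of the exponential map.
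- In Section 3 we prove our main result, Theorem 3.1. On any family of complete simply connected manifolds of a given dimension, the limit points of geodesic charge-conserving convnets are exactly the continuous equivariant maps. The weights are shared across the family. Yarotsky's theorem is the case in which the family consists of the Euclidean plane. Our reduction to invariant polynomials and our discretization follow his.
- For general complete manifolds, Theorem 3.1 identifies the limit points in terms of universal covers. Theorem 3.2 obtains all continuous equivariant maps by adding one vector channel.

## 2 Reconstruction from the geodesics through one point

All manifolds and metrics are smooth, and manifolds have no boundary. We use the following standard facts (see [5, Chapter 1]).

- If $\exp_z$ is defined on the open ball of radius $r$, then each point at distance less than $r$ from $z$ is joined to $z$ by a minimizing geodesic, and closed balls about $z$ of radius less than $r$ are compact. If $r=\infty$ and the manifold is connected, it is complete. This is the Hopf–Rinow argument.
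- A broken geodesic with a corner, or a geodesic with an interior point conjugate to its starting point, can be shortened by an arbitrarily small piecewise smooth variation with fixed ends.
- A local isometry from a complete manifold to a connected manifold is a covering.

### 2.1 Horizontal sections

Let $M$ be a complete connected Riemannian manifold and $\pi:N\to M$ a fiber bundle. Fix a smooth distribution on $N$ complementary to the fibers, and call its vectors *horizontal*. We assume that every piecewise smooth path in $M$ has a horizontal lift from every point above its starting point.

In bundle coordinates $(x,w)$, horizontality means $dw=A_i(x,w)\,dx^i$, with summation over repeated indices. The curvature $\Omega$ is the vertical part of the bracket of horizontal fields:
$$\Omega_{ij}=\partial_iA_j-\partial_jA_i+(\partial_wA_j)A_i-(\partial_wA_i)A_j .$$
Let $(x(t,s),w(t,s))$ be a family of curves that are horizontal in $t$, and put $Y=\partial_sw-A_i\,\partial_sx^i$. Differentiating $\partial_tw=A_j\,\partial_tx^j$ in $s$ gives
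$$\partial_tY=(\partial_wA_j)Y\,\partial_tx^j+\Omega_{ij}\,\partial_sx^i\,\partial_tx^j. \tag{2.1}$$

Give $N$ a Riemannian metric in which horizontal vectors have the same length as their projections. The function $h(z)=|\Omega_z|$ is locally Lipschitz.

A section over an open subset of $M$ is *horizontal* if all vectors tangent to its image are horizontal. Let $\mathcal Z\subset N$ be the union of the images of these sections. Then $h=0$ on $\mathcal Z$, because brackets of fields tangent to a submanifold are tangent to it.

Two horizontal sections that agree at a point agree near it, since both are obtained by lifting short radial geodesics. Their images therefore serve as charts of a Hausdorff manifold structure on $\mathcal Z$, whose topology may be finer than that induced from $N$. We give $\mathcal Z$ the metric that makes $\pi:\mathcal Z\to M$ a local isometry. Paths in $\mathcal Z$ are horizontal.

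### 2.2 Continuation of horizontal sections

**Theorem 2.1.** *Let $z_0\in\mathcal Z$ and $p=\pi z_0$. Suppose that $h$ vanishes along the lift from $z_0$ of every geodesic segment that starts at $p$ and has no point conjugate to $p$. Then the connected component $Z$ of $z_0$ in $\mathcal Z$ is complete.*

*Proof.* By continuity, the hypothesis also holds for segments whose only conjugate point is their endpoint. Let $r>0$ be the supremum of the radii of balls on which the exponential map of $Z$ at $z_0$ is defined. We assume $r<\infty$ and derive a contradiction.

**1. Radial sections.** Let $X\subset N$ be the compact set of endpoints of the lifts from $z_0$ of geodesics of length at most $r$. Cover $X$ by the interiors of finitely many *boxes*, each a product of closed coordinate balls inside a bundle chart. Choose $a\in(0,r)$ so small that:

- (i) for each $z\in X$, the closed ball of radius $3a$ about $z$ in $N$ lies in one box;
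- (ii) at each point of $\pi X$, the injectivity radius exceeds $2a$, and the closed balls of radius at most $2a$ are strongly convex.

Let $Q$ be the closed ball of radius $r-a$ about $z_0$ in $Z$. It is compact in $Z$ and contained in $X$. For $q\in Q$ and $d(\pi q,y)\le2a$, let $s_q(y)$ be the endpoint of the lift from $q$ of the minimizing geodesic from $\pi q$ to $y$. Then $s_q$ is a smooth section.

Geodesics of $Z$ that start at $q$ exist for all lengths less than $a$, because they stay in compact balls about $z_0$. Consequently,
$$h(s_q(y))=0\quad\text{if } d(\pi q,y)\le a, \tag{2.2}$$
$$s_q(\pi q')=q'\quad\text{if } q'\in Z,\ d_Z(q,q')<a. \tag{2.3}$$
For $0<\epsilon\le a$, define
$$m=\sup\{h(s_q(y)):\ q\in Q,\ d(\pi q,y)\le a+\epsilon\}.$$
This is finite by (i). The constants below may depend on $r$, $a$ and the boxes, but not on $\epsilon$, $q$ or $y$.

**2. Each radial section is almost horizontal.** Fix $q\in Q$, and write $s_q(y)=(y,w_q(y))$ in the box given by (i). We claim that
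$$\big|dw_q(\xi)-A_i(y,w_q(y))\,\xi^i\big|\le C\epsilon m|\xi|
\quad\text{for } d(\pi q,y)\le a+\epsilon,\ \xi\in T_yM. \tag{2.4}$$
Write $y=\exp_{\pi q}v$ with $|v|\le a+\epsilon$, and $\xi=(d\exp_{\pi q})_v v_1$. Apply (2.1) at $s=0$ to
$$x(t,s)=\exp_{\pi q}\big(t(v+sv_1)\big),\qquad w=w_q(x),\qquad 0\le t\le1.$$
Here $Y(0)=0$, and $|Y(1)|$ is the left side of (2.4). We have $|\partial_tx|=|v|\le2a$. By (ii) and compactness, $|\partial_sx|\le C|\xi|$. Gronwall's inequality gives
$$|Y(1)|\le C|\xi|\int_0^1h\big(s_q(x(t,0))\big)\,|v|\,dt .$$
By (2.2), only a final part of the geodesic, of length at most $\epsilon$, contributes. On that part $h\le m$. This proves (2.4).

**3. Neighboring sections almost agree.** For $y\in M$, consider the compact set
$$Q_y=\{q\in Q:\ d(\pi q,y)\le a+\epsilon\}.$$
Call $q,q'\in Q_y$ *neighbors* if $d_Z(q,q')<a$. We claim that neighbors satisfy
$$\big|h(s_q(y))-h(s_{q'}(y))\big|\le C_1\epsilon m. \tag{2.5}$$
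Let $c$ be the unit-speed minimizing geodesic from $\pi q'$ to $y$. Its length is at most $2a$. Both its ends lie in the closed ball of radius $a+\epsilon$ about $\pi q$, so by convexity all of $c$ does. The curves $s_q\circ c$ and $s_{q'}\circ c$ stay within distance $3a$ of $q$, and hence in one box. By (2.3), both start at $q'$.

The second curve solves $\dot w=A_i(c,w)\dot c^i$. By (2.4), the first solves this equation with an error of at most $C\epsilon m$. Gronwall's inequality yields $|w_q(y)-w_{q'}(y)|\le C\epsilon m$. Since $h$ is Lipschitz on the box, (2.5) follows.

**4. A short chain of neighbors reaches a zero of $h$.** Cover $Q$ by $n_0$ sets of $d_Z$-diameter less than $a$. The number $n_0$ does not depend on $\epsilon$ or $y$.

Fix $q\in Q_y$, and let $\mathcal C$ be the set of points of $Q_y$ that can be reached from $q$ by a chain of neighbors. A shortest chain between two points meets each covering set at most twice, so it has at most $2n_0$ members. The classes of this equivalence relation are open in $Q_y$, and hence also closed. Thus $\mathcal C$ is compact.

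Choose $q_*\in\mathcal C$ minimizing $d(\pi q_*,y)$. We claim that
$$h(s_{q_*}(y))=0. \tag{2.6}$$
By (2.2), we may assume $\pi q_*\ne y$. Take a minimizing geodesic in $Z$ from $z_0$ to $q_*$, of length $\ell\le r-a$. Let $\gamma$ be its projection to $M$, followed by the minimizing geodesic from $\pi q_*$ to $y$. The horizontal lift of $\gamma$ from $z_0$ ends at $s_{q_*}(y)$.

Suppose that $\gamma$ has a corner, or is a geodesic with an interior conjugate point. Then it has a variation $\gamma_s$ with fixed ends that is strictly shorter for small $s>0$. Since $\pi:Z\to M$ is a local diffeomorphism, for small $s$ the initial arc of $\gamma_s$ of length $\ell$ lifts to $Z$ from $z_0$, and its endpoint $q_s$ tends to $q_*$ in $Z$. We have $q_s\in Q$ and
$$d(\pi q_s,y)\le\operatorname{length}(\gamma_s)-\ell<d(\pi q_*,y).$$
So for small $s$ the point $q_s$ lies in $Q_y$ and is a neighbor of $q_*$. This contradicts the choice of $q_*$.

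Hence $\gamma$ is an unbroken geodesic without interior conjugate points, and the hypothesis gives (2.6).

**5. Conclusion.** Summing (2.5) along a shortest chain from $q$ to $q_*$ gives $h(s_q(y))\le2n_0C_1\epsilon m$. Taking the supremum over $q$ and $y$, we get
$$m\le2n_0C_1\epsilon\,m.$$
Thus $m=0$ for small $\epsilon$. By (2.4), every $s_q$ is then horizontal on the open ball of radius $a+\epsilon$ about $\pi q$, and so maps this ball into $Z$.

Every unit-speed geodesic of $Z$ from $z_0$ is at some point $q\in Q$ at time $r-a$. The section $s_q$ continues it in $Z$ for all times less than $r+\epsilon$. This contradicts the definition of $r$. ∎

### 2.3 Ambrose's problem

A *frame* at a point $x$ of a complete $\nu$-dimensional manifold $(M,g)$ is a linear isometry $u:\mathbb R^\nu\to T_xM$. For $v\in\mathbb R^\nu$, put
$$E_u(v)=\exp_x(uv),\qquad G_u(v)=\text{the matrix of }E_u^*g\text{ at }v,\qquad J_u=\sqrt{\det G_u}.$$
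The zeros of $J_u$ correspond to conjugate points. Let $D_u$ be the open set of all $v$ such that $J_u(tv)\ne0$ for $0\le t\le1$.

**Theorem 2.2.** *Let $M,M'$ be complete, connected, simply connected Riemannian $\nu$-manifolds with frames $u,u'$. If $G_u=G_{u'}$ on $D_u$, then there is an isometry $\varphi:M\to M'$ with $d\varphi\circ u=u'$. In particular, $\varphi\circ E_u=E_{u'}$.*

Ambrose's hypothesis is that, along each pair of geodesics $E_u(tv)$ and $E_{u'}(tv)$, the curvature tensors have the same components in the parallel translates of $u$ and $u'$. The Jacobi equations then coincide, so $G_u=G_{u'}$. Theorem 2.2 therefore answers his question affirmatively.

*Proof.* Let $N\to M$ be the bundle of triples $(x,x',I)$, where $x'\in M'$ and $I:T_xM\to T_{x'}M'$ is a linear isometry. Call a curve horizontal if $\dot x'=I\dot x$ and $I$ takes parallel fields along $x(t)$ to parallel fields along $x'(t)$. Lifts exist along whole paths, since $x'(t)$ has the same speed as $x(t)$, $M'$ is complete, and $\mathrm O(\nu)$ is compact. The horizontal sections are exactly the maps $x\mapsto(x,\varphi(x),d\varphi_x)$ with $\varphi$ a local isometry.

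Near any $v\in D_u$ the map $E_u$ is invertible, and $E_{u'}\circ E_u^{-1}$ is a local isometry. Its value and differential at $E_u(v)$ define a point $j(v)\in\mathcal Z$. The map $j:D_u\to\mathcal Z$ is smooth, and $\pi\circ j=E_u$. Hence $t\mapsto j(tv)$ is the horizontal lift of $E_u(tv)$ from $z_0=j(0)$, and $h$ vanishes along it.

By Theorem 2.1, the component $Z$ of $z_0$ is complete. Its projections to $M$ and $M'$ are local isometries, hence coverings, hence isometries. Composing the inverse of the first with the second gives $\varphi$. ∎

## 3 Geodesic charge-conserving convnets

### 3.1 Preliminary considerations

#### 3.1.1 Signals on varying manifolds

Fix $\nu\ge2$. Let $\mathcal G$ be any set of pairs $(M,g)$, where $M$ is a connected oriented $\nu$-manifold and $g$ is a complete metric. No curvature bound is assumed. From now on, frames and isometries preserve orientation. All statements and proofs remain valid without orientations if $\mathrm{SO}(\nu)$ is replaced by $\mathrm O(\nu)$.

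The input space is
$$V=\{(M,g,\Phi):\ (M,g)\in\mathcal G,\ \Phi\in L^2(M,g;\mathbb R^{d_V})\}.$$
We say that $(M_n,g_n,\Phi_n)\to(M,g,\Phi)$ if eventually $M_n=M$, the metrics converge with all derivatives on compact sets, and
$$\Phi_n\,(d\mathrm{vol}_{g_n}/d\mathrm{vol}_g)^{1/2}\to\Phi\quad\text{in }L^2(M,g).$$
This topology is metrizable: multiplication by square roots of densities identifies all the $L^2$ spaces on $M$ with a single one. Define the output space $U$ in the same way, with $d_U$ components. We consider maps $f:V\to U$ that leave $(M,g)$ unchanged, and write $f(g,\Phi)$ for the output signal.

A tilde denotes the lift to the universal cover.

**Definition 3.1.** The map $f$ is *equivariant* if, for any two inputs and any isometry $\varphi:(M,g)\to(M',g')$,
$$\Phi'\circ\varphi=\Phi\quad\Longrightarrow\quad f(g',\Phi')\circ\varphi=f(g,\Phi).$$
It is *lift-equivariant* if the same implication holds for the lifted input and output signals and every isometry $\varphi:\widetilde M\to\widetilde M'$.

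The two notions coincide when the manifolds are simply connected. For $\mathcal G=\{\mathbb R^\nu\}$ they mean $\mathrm{SE}(\nu)$-equivariance. If $\mathcal G$ consists of all complete metrics on one manifold, equivariance means commuting with all its orientation-preserving diffeomorphisms.

#### 3.1.2 Geodesic patches

A *framed input* is a tuple $k=(M,g,\Phi,u)$, where $u$ is a frame at some point. Its *patch* is the function
$$\Pi k=\big(G_u-\mathbf 1,\ J_u^{\nu}\cdot\Phi\circ E_u\big):\ \mathbb R^\nu\to W=\mathrm{Sym}^2(\mathbb R^\nu)\oplus\mathbb R^{d_V}.$$
It is well defined almost everywhere, since $E_u$ is a local diffeomorphism wherever $J_u\ne0$. The weight $J_u^\nu$ keeps the signal square integrable near conjugate points. In Euclidean space, $\Pi k(v)=(0,\Phi(x+uv))$.

Let $B_\rho\subset\mathbb R^\nu$ be the ball of radius $\rho$ about the origin, and put $\Pi_\rho k=1_{B_\rho}\Pi k$.

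**Lemma 3.1.** *For every $\rho<\infty$, the map $k\mapsto\Pi_\rho k$ is continuous with values in $L^2(\mathbb R^\nu,W)$.*

*Proof.* Let $k_n\to k$, and write $E_n,G_n,J_n$ for the corresponding functions. By continuous dependence in the geodesic equation, $E_n\to E_u$ in $C^2(\overline B_{\rho+1})$. So $G_n\to G_u$ and $J_n\to J_u$ uniformly there.

In finitely many charts covering the images, the first two derivatives of $E_n$ are uniformly bounded. The least singular value of $dE_n(v)$ is therefore at least a fixed multiple of $J_n(v)$. By the bound on second derivatives, there is $c>0$, with $cJ_n\le1$, such that $E_n$ is injective on the ball of radius $cJ_n(v)$ about each $v\in B_\rho$.

It follows that the balls of radii $cJ_n(v)/2$ about the preimages $v\in B_\rho$ of a point $y$ are disjoint. They lie in $B_{\rho+1}$, so $\sum_vJ_n(v)^\nu\le C$. The area formula now gives, for every $\Psi\in L^2(M,g_n)$,
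$$\int_{B_\rho}J_n^{2\nu}|\Psi\circ E_n|^2\,dv=\int_M|\Psi(y)|^2\sum_{v\in B_\rho\cap E_n^{-1}(y)}J_n(v)^{2\nu-1}\,d\mathrm{vol}_{g_n}(y)\le C\|\Psi\|_{g_n}^2 .$$
The same bound holds for $g$ and $u$.

If $\Psi$ is continuous with compact support, then $J_n^\nu\,\Psi\circ E_n\to J_u^\nu\,\Psi\circ E_u$ uniformly on $B_\rho$, and $\|\Phi_n-\Psi\|_{g_n}\to\|\Phi-\Psi\|_g$. Such $\Psi$ are dense, so the lemma follows. ∎

When $\mathcal G=\{\mathbb R^\nu\}$, the lemma also holds for $\rho=\infty$, by strong continuity of rigid motions on $L^2$. In that case we allow this value.

**Lemma 3.2.** *If $\Pi k=\Pi k'$, then there is an isometry $\varphi:\widetilde M\to\widetilde M'$ that takes a lift of $u$ to a lift of $u'$ and satisfies $\widetilde\Phi'\circ\varphi=\widetilde\Phi$.*

*Proof.* Lifting a frame does not change $G_u$. So Theorem 2.2 gives $\varphi$ with $\varphi\circ E_{\tilde u}=E_{\tilde u'}$, and it preserves orientation. Equality of the second components gives
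$$(\widetilde\Phi'\circ\varphi-\widetilde\Phi)\circ E_{\tilde u}=0\quad\text{almost everywhere on }\{J_u\ne0\}.$$
The map $E_{\tilde u}$ is onto and takes null sets to null sets. Its critical values form a null set by Sard's theorem. Hence $\widetilde\Phi'\circ\varphi=\widetilde\Phi$ almost everywhere. ∎

### 3.2 The model

The parameters are a patch radius $\rho$, a differentiation order $T$, a grid spacing $\lambda$, and an output region $\Lambda$. The last is a compact subset of the disjoint union of the underlying manifolds. At a frame $u$, the network performs the following operations.

**Initial projection.** Average $\Pi_\rho k$ over the cubes of side $\lambda$ centered at the points of $(\lambda\mathbb Z)^\nu$.

**Smoothing layers.** Apply $1+\frac{\lambda^2}{4\nu}\Delta^{(\lambda)}$ a total of $\lceil2\nu/\lambda^2\rceil$ times, where $\Delta^{(\lambda)}$ is the nearest-neighbor Laplacian.

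**Differentiation layers.** Compute all iterated central difference quotients of order at most $T$ at the origin. The result is a vector
$$\mathcal L_\lambda k\in W_T=\bigoplus_{n=0}^T\mathrm{Sym}^n(\mathbb R^\nu)\otimes W.$$

**Multiplication layers.** Apply a finite sequence of equivariant polynomial maps of degree at most two between finite-dimensional $\mathrm{SO}(\nu)$-modules. The sequence starts at $W_T$ and ends at the trivial module $\mathbb R^{d_U}$. These layers contain all the weights. For $\nu=2$, their equivariance is the rule of charge conservation.

The multiplication layers compute an invariant polynomial $P:W_T\to\mathbb R^{d_U}$. Every invariant polynomial arises in this way: form the tensor powers of the argument one at a time, retaining the earlier ones, and finish with an invariant affine map.

To obtain an output signal, partition $\Lambda$ into finitely many measurable cells whose largest diameter, in a fixed background metric, tends to zero with $\lambda$. In each cell choose a point and an arbitrary frame there. Let $\widehat f_\lambda(g,\Phi)$ equal $P(\mathcal L_\lambda k)$ on that cell, and zero outside $\Lambda$. After the initial projection, this takes finitely many arithmetic operations.

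**Definition 3.2.** The family $(\widehat f_\lambda)_{\lambda>0}$, with $\rho,T,\Lambda$ and the weights fixed, is a *geodesic charge-conserving convnet*. A map $f:V\to U$ is a *limit point* of these convnets if, for all compact sets $K\subset V$ and $\Lambda_0$ and every $\epsilon>0$, some convnet with $\Lambda\supset\Lambda_0$ satisfies
$$\sup_K\|\widehat f_\lambda(g,\Phi)-f(g,\Phi)\|_{L^2(M,g)}\le\epsilon$$
for all sufficiently small $\lambda$.

Let $\phi(v)=(2\pi)^{-\nu/2}e^{-|v|^2/2}$, and put
$$\mathcal L_0k=\big(\nabla^n(\phi*\Pi_\rho k)(0)\big)_{n=0}^T .$$
This map is continuous by Lemma 3.1. Replacing $u$ by $u\theta$, with $\theta\in\mathrm{SO}(\nu)$, replaces $\mathcal L_0k$ by $\theta^{-1}\mathcal L_0k$. Thus
$$\widehat f_0(g,\Phi)(x)=1_\Lambda(x)\,P(\mathcal L_0k)$$
does not depend on the frame at $x$. Since $P(\mathcal L_0k)$ is jointly continuous in $(g,\Phi,x)$ and $\Lambda$ is compact, $\widehat f_0:V\to U$ is continuous.

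**Lemma 3.3.** *As $\lambda\to0$, we have $\|\widehat f_\lambda(g,\Phi)-\widehat f_0(g,\Phi)\|\to0$ uniformly on compact subsets of $V$, for any choice of the sample points and frames.*

The proof is in Appendix A.

### 3.3 The main result

**Theorem 3.1.** *A map $f:V\to U$ is a limit point of geodesic charge-conserving convnets if and only if it is continuous and lift-equivariant. In particular, if all manifolds in $\mathcal G$ are simply connected, the limit points are exactly the continuous equivariant maps.*

*Proof.* By Lemma 3.3, we may use $\widehat f_0$ in place of $\widehat f_\lambda$ in Definition 3.2.

**Necessity.** On each compact set, a limit point $f$ is a uniform limit of continuous maps. Since $V$ is metrizable, $f$ is continuous.

Suppose that the lifts of two inputs are related by an isometry $\varphi$. Take a compact set $S\subset\widetilde M$. Let $K$ consist of the two inputs, and let $\Lambda_0$ contain the projections of $S$ and $\varphi(S)$. Corresponding frames have equal patches, so the lifted outputs of any $\widehat f_0$ with $\Lambda\supset\Lambda_0$ correspond under $\varphi$ on $S$.

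The sets $S$ and $\varphi(S)$ are covered by finitely many open sets on which the covering projections are injective. An $\epsilon$-approximation on $K$ therefore gives
$$\big\|\widetilde{f(g',\Phi')}\circ\varphi-\widetilde{f(g,\Phi)}\big\|_{L^2(S)}\le C\epsilon,$$
with $C$ independent of $\epsilon$. As $\epsilon$ and $S$ are arbitrary, $f$ is lift-equivariant.

**Sufficiency.** Let $f$ be continuous and lift-equivariant, and fix $K,\Lambda_0,\epsilon$.

**1. Output region.** The set $f(K)$ is compact and involves finitely many underlying manifolds. For every sufficiently large compact $\Lambda\supset\Lambda_0$, we thus have
$$\|f(g,\Phi)-1_\Lambda f(g,\Phi)\|<\epsilon/4\quad\text{on }K. \tag{3.1}$$
Fix such a $\Lambda$. Let $\widehat K$ be the set of framed inputs with input in $K$ and base point in $\Lambda$. It is compact and invariant under rotations of the frame. Choose $\eta>0$ such that $2\eta\,\mathrm{vol}_g(\Lambda\cap M)^{1/2}\le\epsilon/4$ on $K$.

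**2. Local averaging.** For an output signal $\Psi$, put
$$S_\tau\Psi(x)=\frac1{|B_\tau|}\int_{B_\tau}J_u^\nu\,\Psi\circ E_u\,dv,$$
where $u$ is any frame at $x$.

The following holds uniformly over the metrics and frames in $\widehat K$, by the $C^2$ bounds used in Lemma 3.1. For small $\tau$, the map $E_u$ is injective on $B_{2\tau}$, and $\sup_{B_{2\tau}}|J_u-1|\to0$ as $\tau\to0$. Hence for $x\in\Lambda$ the kernel of $S_\tau$ is bounded by $C\tau^{-\nu}1_{d(x,y)<\tau}$, and balls of radius $2\tau$ centered in $\Lambda$ have volume at most $C\tau^\nu$.

By the Schur test, the operators $S_\tau:L^2(M,g)\to L^2(\Lambda\cap M,g)$ are uniformly bounded. For a continuous compactly supported $\Psi$, we have $S_\tau\Psi\to\Psi$ uniformly on $\Lambda$ and uniformly in these metrics. By density and compactness of $f(K)$, we can fix $\tau$ with
$$\big\|1_\Lambda\big(S_\tau f(g,\Phi)-f(g,\Phi)\big)\big\|<\epsilon/4\quad\text{on }K. \tag{3.2}$$

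**3. Dependence on the patch.** For $k\in\widehat K$ with base point $x$, put $F(k)=S_\tau f(g,\Phi)(x)$. This function is invariant under rotations of the frame. It is continuous, by continuity of $f$ and Lemma 3.1 applied to the output.

Suppose that $\Pi k=\Pi k'$. By lift-equivariance, the isometry of Lemma 3.2 also relates the lifted outputs. The output patches are then equal. Therefore
$$\Pi k=\Pi k'\quad\Longrightarrow\quad F(k)=F(k'). \tag{3.3}$$

**4. Choice of $\rho$ and $T$.** Consider the compact set
$$\mathcal B=\{(k,k')\in\widehat K^2:\ |F(k)-F(k')|\ge\eta\}.$$
Its closed subsets defined by $\Pi_\rho k=\Pi_\rho k'$ decrease with $\rho$. By (3.3), their intersection is empty, so they are empty for all sufficiently large $\rho$. Fix any such $\rho$.

The closed subsets of $\mathcal B$ defined by $\mathcal L_0k=\mathcal L_0k'$ decrease with $T$. The derivatives of $\phi$ span the Hermite functions, whose span is dense in $L^2(\mathbb R^\nu)$. Equality for all $T$ would thus imply $\Pi_\rho k=\Pi_\rho k'$. Hence one of these subsets is empty, and we fix the corresponding $T$. By compactness, there is $\delta>0$ such that, on $\widehat K$,
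$$|\mathcal L_0k-\mathcal L_0k'|<\delta\quad\Longrightarrow\quad|F(k)-F(k')|<\eta.$$

**5. Choice of the polynomial.** Cover $\mathcal L_0\widehat K$ by finitely many open $\delta$-balls with centers $\mathcal L_0k_j$, and take a subordinate continuous partition of unity $\chi_j$. Then $\sum_j\chi_j(\mathcal L_0k)F(k_j)$ is within $\eta$ of $F(k)$. By the Weierstrass theorem, some polynomial $P$ satisfies
$$|P(\mathcal L_0k)-F(k)|\le2\eta\quad\text{on }\widehat K. \tag{3.4}$$
Averaging $P$ over $\mathrm{SO}(\nu)$ preserves (3.4), because $\widehat K$ and $F$ are invariant and $\mathcal L_0$ is equivariant. The averaged polynomial is computed by multiplication layers. Combining (3.1), (3.2) and (3.4) gives $\|\widehat f_0-f\|\le3\epsilon/4$ on $K$. Lemma 3.3 completes the proof. ∎

**The planar case.** Let $\mathcal G=\{\mathbb R^2\}$. The proof allows a square $\Lambda$ and $\rho=\infty$. Use grid cells and the standard frame. The metric channel vanishes, and the patches are translates of $\Phi$. The smoothing and differentiation layers are then those of [18], up to the change of basis to $\partial_z^a\partial_{\bar z}^b$ and boundary cells of vanishing total area.

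In [18], intermediate charges must lie in $[-T,T]$. This can be arranged in each invariant monomial: take next a factor of negative charge when the running total is positive, and a factor of nonnegative charge otherwise. Thus Theorem 3.1 contains [18, Theorem 4.1].

### 3.4 Manifolds that are not simply connected

Lift-equivariance can be strictly stronger than equivariance. On the torus $\mathbb R^2/\mathbb Z^2$, the projection onto the frequencies $(\pm5,0),(0,\pm5)$ commutes with all isometries. It fixes $\cos10\pi x_1$ and annihilates $\cos2\pi(3x_1+4x_2)$. The lifts of these two signals differ by a rotation, so the projection is not a limit point.

One more channel removes this restriction. For $y$ outside the cut locus of the base point, which is a null set, let $\log_uy$ be the unique shortest vector in $E_u^{-1}(y)$. Append to the patch the $\mathbb R^\nu$-valued function
$$b_u(v)=J_u(v)^\nu\big(\log_uE_u(v)-v\big),$$
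with the standard action of $\mathrm{SO}(\nu)$ on its values. It vanishes in Euclidean space. Call the resulting convnets *augmented*.

**Theorem 3.2.** *For every family $\mathcal G$, the limit points of augmented convnets are exactly the continuous equivariant maps.*

*Proof.* We first extend Lemma 3.1 to the new channel. Let $k_n\to k$. Suppose that $J_u(v)\ne0$ and that $y=E_u(v)$ is outside the cut locus of the base point $x$. Any shortest vectors $w_n$ with $E_n(w_n)=E_n(v)$ satisfy
$$|w_n|\le|v|,\qquad \limsup|w_n|\le d_g(x,y).$$
Every subsequential limit is thus a shortest preimage of $y$, so $w_n\to\log_uy$. Where $J_u(v)=0$, the weights $J_n(v)^\nu$ tend to zero. The new channels therefore converge almost everywhere on $B_\rho$. They are uniformly bounded, so they converge in $L^2(B_\rho)$.

Next we strengthen Lemma 3.2. Suppose that two augmented patches agree. Let $\varphi$ be the isometry from that lemma, and let $\mathrm{pr},\mathrm{pr}'$ be the covering projections. The argument used there for the signals gives
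$$\log_u\circ\,\mathrm{pr}=\log_{u'}\circ\,\mathrm{pr}'\circ\varphi\quad\text{almost everywhere.}$$
Applying $E_{u'}$ shows that $\mathrm{pr}'\circ\varphi$ is invariant under each deck transformation of $\widetilde M$, almost everywhere and hence everywhere. The same holds with the manifolds exchanged. So $\varphi$ descends to an isometry $M\to M'$ that matches the frames and the signals.

Equivariance now suffices for (3.3), and the rest of the sufficiency proof is unchanged. Isometries preserve augmented patches, so necessity follows as before, working on $M$ in place of $\widetilde M$. ∎

## 4 Discussion

The universality of charge-conserving convnets does not depend on flatness, on dimension two, or on a fixed domain. On simply connected manifolds, one linear stage acting on geodesic patches gives the pointwise layers all the information they need. On other manifolds it determines the universal cover and the lifted signal, and the additional channel supplies the deck group.

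The results are qualitative, as is the planar theorem. The patch radius and the differentiation order come from compactness, and we obtain no approximation rates. The radius may have to exceed the injectivity radius, whereas practical geodesic networks usually stack many small patches. A stable version of Theorem 2.2, for pulled-back metrics that agree only approximately, would be a first step toward comparing the costs of these two designs.

## Appendix A. Proof of Lemma 3.3

We adapt the Fourier argument of [18, Appendix A] to dimension $\nu$. For a multi-index $\alpha$, the corresponding component of $\mathcal L_\lambda k$ is the integral of $\Pi_\rho k$ against a step function $\psi_\lambda$. The component of $\mathcal L_0k$ is its integral against $\psi_0(v)=(\partial^\alpha\phi)(-v)$. We show that $\psi_\lambda\to\psi_0$ in $L^2$.

The smoothing and differentiation layers have the symbol
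$$\beta_\lambda(\xi)=\prod_{j=1}^\nu\Big(\frac{i\sin\lambda\xi_j}{\lambda}\Big)^{\alpha_j}\cdot\Big(1-\frac1\nu\sum_{j=1}^\nu\sin^2\frac{\lambda\xi_j}2\Big)^{\lceil2\nu/\lambda^2\rceil}.$$
It converges pointwise to $\beta_0(\xi)=(i\xi)^\alpha e^{-|\xi|^2/2}=\int\psi_0(v)e^{i\xi\cdot v}dv$. On the cube $I_\lambda=[-\pi/\lambda,\pi/\lambda]^\nu$ it is bounded by $|\xi|^{|\alpha|}e^{-2|\xi|^2/\pi^2}$. Moreover,
$$\int\psi_\lambda(v)e^{i\xi\cdot v}dv=\beta_\lambda(\xi)\prod_j\frac{\sin(\lambda\xi_j/2)}{\lambda\xi_j/2},\qquad
\|\psi_\lambda\|^2=(2\pi)^{-\nu}\int_{I_\lambda}|\beta_\lambda|^2 .$$
By dominated convergence, the Fourier transform of $\psi_\lambda$ restricted to $I_\lambda$ tends to $\beta_0$ in $L^2$, and $\|\psi_\lambda\|\to\|\psi_0\|$. By Plancherel's theorem, the part of the transform outside $I_\lambda$ then tends to zero. Hence $\psi_\lambda\to\psi_0$.

Now let $K\subset V$ be compact, and let $\widehat K$ be the compact set of its framed inputs over $\Lambda$. By Lemma 3.1, the norms $\|\Pi_\rho k\|$ are bounded on $\widehat K$. So $\mathcal L_\lambda\to\mathcal L_0$, and therefore $P\circ\mathcal L_\lambda\to P\circ\mathcal L_0$, uniformly on $\widehat K$.

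The function $P\circ\mathcal L_0$ is independent of the frame and uniformly continuous in the input and the base point. Replacing a point by the sample point of its cell thus causes a uniformly vanishing error. Finally, the volumes $\mathrm{vol}_g(\Lambda\cap M)$ are bounded on $K$, so this uniform convergence gives the required $L^2$ convergence. ∎
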